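\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=1in]{geometry}
\usepackage[authoryear,round]{natbib}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\qed}{\hfill$\Box$\medskip}
\newcommand{\pf}[1]{\medskip\noindent{\it #1.}\ }
\newtheorem{theo}{Theorem}[section]
\newtheorem{lem}[theo]{Lemma}
\newtheorem{con}[theo]{Condition}
\newtheorem{ex}[theo]{Example}

\title{Optimal error probabilities for the diffusion coefficient\\ of an ergodic diffusion sampled at high frequency}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A stationary scalar diffusion is observed over $n$ steps of length $\Delta$, where $\Delta\to0$ and $n\Delta\to\infty$. S\o rensen (2024) gave conditions under which an estimating function is efficient for the parameters of the diffusion coefficient. We determine how far into the tails this optimality reaches. In every smooth model with $q\ge2$ such parameters, and for $\delta$ between $\sqrt\Delta$ and a constant, every estimator makes an error of size $\delta$ with local worst-case probability at least $\exp(-Cn\Delta^{1-1/q}\delta^{2/q})$. For uniformly elliptic models with bounded smooth coefficients and a uniformly non-degenerate parametrization, we find the exact minimax exponent for a linear function of the parameters when $n^{-1/2}+\Delta\ll\delta\ll1$. It is a principal eigenvalue, which has the Gaussian value for $\delta\ll\sqrt\Delta$ and in general no further. In these models, efficient estimating functions of quadratic growth, with a suitable choice of root, attain the exponent for $\delta\ll\Delta^{(q-1)/(4q-2)}$. For every $q\ge2$, an example shows that beyond this threshold even maximum likelihood can lose a factor $4^{1/q}$ in the exponent.
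\end{abstract}

\section{Introduction}

Frequent observations of a diffusion determine its diffusion coefficient much more accurately than its drift. This is usually expressed by a central limit theorem, which describes errors of typical size. The present paper concerns the probability of larger errors, which is what matters when an error bound must hold with high confidence.

Let $X$ be a stationary solution of the scalar equation
\begin{equation}\label{sde}
dX_t=b(X_t;\alpha)\,dt+\sigma(X_t;\beta)\,dW_t,\qquad \beta\in\R^q,
\end{equation}
and write $v=\sigma^2$ and $\theta=(\alpha,\beta)$. The data are $Y_i=X_{i\Delta}$, $i=0,\dots,n$, where
\begin{equation}\label{scheme}
\Delta=\Delta_n\to0,\qquad T=n\Delta\to\infty .
\end{equation}
\citet{Go} proved local asymptotic normality in this setting. \citet{So} studied approximate martingale estimating functions $G_n(\theta)=\sum_i g(\Delta,Y_i,Y_{i-1};\theta)$. Under regularity, identifiability and sampling conditions, he showed that $\beta$ is estimated efficiently at the rate $\sqrt n$ if the coordinates of $g$ that belong to $\beta$ satisfy
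\begin{equation}\label{eff}
\partial_y g(0,x,x;\theta)=0,\qquad
\partial_y^2 g(0,x,x;\theta)=\partial_\beta v(x;\beta)/v(x;\beta)^2 .
\end{equation}
These are also conditions for small $\Delta$-optimality, see \citet{Ja}. S\o rensen's paper is written for $q=1$ and points out the extension to vector parameters.

Let $\Sigma$ be the efficient asymptotic variance for a linear function $a^T\beta$. The normal limit suggests that an error larger than $\delta$ has probability about $\exp\{-n\delta^2/(2\Sigma)\}$. For independent observations, this is the benchmark throughout the zone $n^{-1/2}\ll\delta\ll1$; see \citet{Er03,Er26}. We ask for which $\delta$ the benchmark can be reached in the model (\ref{sde}), and for which $\delta$ the conditions (\ref{eff}) still give the best estimators. The two questions have different answers. In the following summary, error probabilities are worst-case probabilities over a neighbourhood of a given parameter value.

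\begin{itemize}
\item In every smooth model with $q\ge2$, and for $\delta$ between $\sqrt\Delta$ and a constant, no estimator of $\beta$ has an error probability below $\exp(-Cn\Delta^{1-1/q}\delta^{2/q})$ (Theorem \ref{universal}). In particular, errors of fixed size cannot be made exponentially unlikely in $n$.

\item Suppose that $b$, $\log v$ and their derivatives are bounded, that the drift points inwards at infinity, and that the parametrization is uniformly non-degenerate. For $n^{-1/2}+\Delta\ll\delta\ll1$, the smallest error probability for $a^T\beta$ is
\[
\exp\{-(1+o(1))\,T\Lambda(\delta/\sqrt\Delta)\},
\]
where $\Lambda$ is given by a principal eigenvalue (Theorem \ref{exact}). We have $\Lambda(s)\sim s^2/(2\Sigma)$ at zero and $\Lambda(s)\sim Ks^{2/q}$ at infinity, and we identify $K$.

\item In the same models, every estimating function of quadratic growth that satisfies (\ref{eff}) has a root that attains this exponent when $\delta\ll\Delta^{(q-1)/(4q-2)}$ (Theorem \ref{attain}). For each $q\ge2$, there are a model and sampling schemes for which this threshold is sharp, and beyond which maximum likelihood is not optimal either (Theorem \ref{counter}).
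\end{itemize}

The reason for these results is that the process chooses its own design. The increments are informative about $v$ only at the states that are visited. The probability that $X$ stays in an interval of length $\rho$ has exponent of order $T/\rho^2$, which is far smaller than $n$ when $\rho\gg\sqrt\Delta$. With $q$ parameters, two parameter values at distance $\delta$ can have diffusion coefficients that differ by only $\delta\rho^{q-1}$ on such an interval. Balancing $T/\rho^2$ against $n\delta^2\rho^{2q-2}$ gives $n\Delta^{1-1/q}\delta^{2/q}$.

The closest earlier tail bounds under (\ref{scheme}) that we know of are the polynomial type inequalities of \citet{Yo}. They give convergence of moments, a question recently studied for likelihood estimators by \citet{Ng}, but they do not identify an exponent. \citet{DGW} proved large and moderate deviation principles for the realized quadratic variation on a fixed interval. On a fixed interval, the information about $\beta$ depends on the path already in the limit distribution, see \citet{GJ} and \citet{JS}. Under (\ref{scheme}) this dependence disappears from the limit distribution, and we show that it returns in the tails.

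Several of our tools are classical. The minimax large deviation criterion was studied in general by \citet{PS}. Estimators that balance two likelihoods at distance $2\delta$ go back to \citet{Hu} and \citet{Si}, and \citet{KK} studied the failure of maximum likelihood for fixed deviations in curved families. The link between occupation measures and principal eigenvalues is that of \citet{DV}, and we localize eigenvalue problems as in \citet{Sim}.

Section \ref{model} gives the conditions and defines $\Lambda$. Section \ref{optimal} presents the optimal error probabilities, and Section \ref{efficient} treats estimating functions. All proofs are in Section \ref{proofs}.

\section{Model, assumptions and notation}\label{model}

The parameter $\beta$ belongs to a compact convex set $B\subset\R^q$ with an interior point $\beta_0$. The true drift is fixed and written $b(x)$, and $P_\beta$ is the law of the stationary process. Our lower bounds hold even if the drift is known, and the estimators that attain them do not require it to be known. We always assume (\ref{scheme}), and we put
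\[
\ell(x;\beta)=\log v(x;\beta),\qquad f(x;\beta)=\partial_\beta\ell(x;\beta)\in\R^q,\qquad f_0=f(\cdot\,;\beta_0).
\]

\begin{con}\label{general}
The state space is an open interval $I$. The functions $b$ and $\ell$ are infinitely differentiable on $I$ and $I\times B$. For every $\beta\in B$, equation (\ref{sde}) has a non-exploding solution, unique in law, with invariant probability density $\mu_\beta(x)\propto v(x;\beta)^{-1}\exp(2\int^x b/v)$. This density is continuous in $(x,\beta)$, and $X_0\sim\mu_\beta$.
\end{con}

This is all that the general lower bounds need. For the exact results we use two further conditions.

\begin{con}\label{bounded}
Condition \ref{general} holds with $I=\R$. The functions $b$ and $\ell$ and each of their partial derivatives are bounded, and $\limsup_{|x|\to\infty}b(x)\,{\rm sign}(x)<0$.
\end{con}

Let $J(x;\beta)=(\partial_x^j\ell(x;\beta)/j!)_{j=0}^{q-1}$ be the vector of the first $q$ Taylor coefficients of $\ell$ at $x$.

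\begin{con}\label{jets}
There is a $c_0>0$ such that $|J(x;\beta')-J(x;\beta)|\ge c_0|\beta'-\beta|$ for all $x\in I$ and $\beta,\beta'\in B$.
\end{con}

Fix $a\in\R^q\setminus\{0\}$. The Fisher information per observation and the efficient variance for $a^T\beta$ are
\[
\mathcal I=\tfrac12\int f_0f_0^T\,d\mu_{\beta_0},\qquad \Sigma=a^T\mathcal I^{-1}a .
\]
For a function $V\ge0$, define
\[
\mathcal E_\beta(\phi;V)=\frac{\int\{\frac12v(\cdot\,;\beta)\phi'^2+V\phi^2\}\,d\mu_\beta}{\int\phi^2\,d\mu_\beta},\qquad
\lambda_\beta(V)=\inf_{0\ne\phi\in C_c^\infty(I)}\mathcal E_\beta(\phi;V).
\]
It suffices to consider $\phi\ge0$. Under Condition \ref{bounded} and for bounded $V$, the number $\lambda_\beta(V)$ is the bottom of the spectrum of $-L_\beta+V$ in $L^2(\mu_\beta)$, where $L_\beta=b\,\partial_x+\frac12v\,\partial_x^2$ is the generator. The function that governs the error probabilities is
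\begin{equation}\label{Lambda}
\Lambda(s)=\inf_{u:\,a^Tu=1}\lambda_{\beta_0}\big(\tfrac14s^2(u^Tf_0)^2\big),\qquad s>0 .
\end{equation}

Its behaviour at infinity involves the universal constant
\[
e_q=\inf\Big\{\int_\R(\varphi'^2+Q^2\varphi^2)\,dy\Big\},
\]
where the infimum is over all monic real polynomials $Q$ of degree $q-1$ and all $\varphi\in C_c^\infty(\R)$ with $\int\varphi^2=1$. Clearly $e_1=1$, and the harmonic oscillator gives $e_2=1$. The constant $e_3$ is the lowest eigenvalue in the family of quartic oscillators of \citet{Mo}. Let $M(x)=\partial_{\beta^T}J(x;\beta_0)$. Where $M(x)$ is invertible, let $w(x)$ be the last coordinate of $a^TM(x)^{-1}$, and put
\[
K(x)=\frac{e_q}{2}\left(\frac{v(x;\beta_0)^{q-1}}{2w(x)^2}\right)^{1/q},\qquad K=\inf_xK(x),
\]
with $K(x)=\infty$ if $w(x)=0$. Under Condition \ref{jets}, $M(x)^{-1}$ exists everywhere and is bounded, and $\mathcal I$ is invertible.

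\begin{lem}\label{shape}
Assume Conditions \ref{bounded} and \ref{jets}. Then $\Lambda$ is positive and continuous, $\Lambda(s)/s^2$ is non-increasing, $0<K<\infty$, and
\[
\Lambda(s)\sim\frac{s^2}{2\Sigma}\quad(s\to0),\qquad \Lambda(s)\sim Ks^{2/q}\quad(s\to\infty).
\]
If the function $a^T\mathcal I^{-1}f_0$ is not constant, then $\Lambda(s)<s^2/(2\Sigma)$ for all $s>0$.
\end{lem}

\subsection{Examples}

Let $F(x)\in\R^q$ consist of $\cos jx$ and $\sin jx$ for $1\le j\le q/2$, together with the constant $1$ if $q$ is odd. These functions are a fundamental system of a linear differential equation of order $q$, so their periodic Wronskian matrix has a bounded inverse. Hence the model
\begin{equation}\label{trig}
b(x)=-\alpha\tanh x\quad(\alpha>0),\qquad \ell(x;\beta)=\beta^TF(x)
\end{equation}
satisfies Conditions \ref{bounded} and \ref{jets} for every $q$.

The model of \citet{CKLS} has state space $(0,\infty)$ and
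\begin{equation}\label{ckls}
b(x)=\alpha_1(\alpha_2-x)\quad(\alpha_1,\alpha_2>0),\qquad v(x;\beta)=e^{\beta_1}x^{2\beta_2}.
\end{equation}
It satisfies Condition \ref{general} if $\beta_2>1/2$ on $B$. It does not satisfy Condition \ref{bounded}, so only the general lower bounds apply to it.

\section{Optimal error probabilities}\label{optimal}

Our estimators are built from the Gaussian pseudo-log-likelihood of \citet{GJ},
\[
H(\beta)=-\frac12\sum_{i=1}^n\Big\{\ell(Y_{i-1};\beta)+\frac{(Y_i-Y_{i-1})^2}{\Delta\,v(Y_{i-1};\beta)}\Big\}.
\]
Let $\hat\beta_n$ maximize $H$ over $B$. The estimating function $\Delta\,\partial_\beta H$ satisfies (\ref{eff}).

\begin{theo}\label{universal}
Assume Condition \ref{general} and $q\ge2$. Let $\sqrt{\Delta}\le\delta_n\le{\rm dist}(\beta_0,\partial B)$. There is a constant $C$, depending only on the model, such that for all large $n$ and every estimator $\tilde\beta_n$,
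\[
\sup_{|\beta-\beta_0|\le\delta_n}P_\beta(|\tilde\beta_n-\beta|\ge\delta_n)\ \ge\ \exp\big(-Cn\Delta^{1-1/q}\delta_n^{2/q}\big).
\]
Under Conditions \ref{bounded} and \ref{jets}, there is a $c>0$ such that for all large $n$,
\[
\sup_{\beta\in B}P_\beta(|\hat\beta_n-\beta|\ge\delta_n)\ \le\ \exp\big(-cn\Delta^{1-1/q}\delta_n^{2/q}\big).
\]
\end{theo}

Thus the best possible speed for errors of fixed size is $n\Delta^{1-1/q}$, and the model (\ref{trig}) attains it. As $q$ grows, the power of $\Delta$ approaches the one in $T=n\Delta$, which is the scale of the information about the drift.

For the exact result, let $\delta=\delta_n$ satisfy
\begin{equation}\label{zone}
\delta\to0,\qquad n\delta^2\to\infty,\qquad \delta/\Delta\to\infty .
\end{equation}
The last requirement makes the bias of $H$ negligible. It follows from the second one under S\o rensen's condition $n\Delta^2\to0$ for estimating functions of order two. Choose any $\varepsilon_n\to0$ with $\varepsilon_n/\delta\to\infty$. For an estimator $\tilde\psi_n$ of $a^T\beta$, put
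\[
\mathcal P_n(\tilde\psi_n)=\sup_{|\beta-\beta_0|\le\varepsilon_n}P_\beta\big(|\tilde\psi_n-a^T\beta|>\delta\big),
\qquad
\gamma_n=T\Lambda(\delta/\sqrt\Delta).
\]
Let $H^+(t)$ and $H^-(t)$ be the suprema of $H$ over $\{\beta\in B:a^T\beta\ge t\}$ and $\{\beta\in B:a^T\beta\le t\}$, with $\sup\emptyset=-\infty$. Define the estimator
\[
\check\psi_n=\sup\{t:\ H^+(t+\delta)>H^-(t-\delta)\}.
\]
It depends on $\delta$, but not on $\beta_0$ or the drift.

\begin{theo}\label{exact}
Let $q\ge1$ and assume (\ref{zone}). The infima below are over all estimators.
\begin{itemize}
\item[(i)] Under Conditions \ref{bounded} and \ref{jets},
\[
-\log\inf_{\tilde\psi_n}\mathcal P_n(\tilde\psi_n)\ \sim\ -\log\mathcal P_n(\check\psi_n)\ \sim\ \gamma_n .
\]
\item[(ii)] Assume only Condition \ref{general}, and let $\delta/\sqrt\Delta\to\infty$. For every $x$ at which $M(x)$ is invertible and $w(x)\neq0$,
\[
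-\log\inf_{\tilde\psi_n}\mathcal P_n(\tilde\psi_n)\le(K(x)+o(1))\,n\Delta^{1-1/q}\delta^{2/q}.
\]
\end{itemize}
\end{theo}

By Lemma \ref{shape}, the exponent in (i) satisfies
\[
\gamma_n\sim\frac{n\delta^2}{2\Sigma}\quad\text{if }\delta\ll\sqrt\Delta,\qquad\quad
\gamma_n\sim Kn\Delta^{1-1/q}\delta^{2/q}\quad\text{if }\delta\gg\sqrt\Delta .
\]
Unless $a^T\mathcal I^{-1}f_0$ is constant, no estimator reaches the Gaussian exponent when $\liminf\delta/\sqrt\Delta>0$. For $q=1$ and $a=1$, the two expressions are $\frac14n\delta^2\int f_0^2\,d\mu_{\beta_0}$ and $\frac14n\delta^2\inf_xf_0(x)^2$. The average information is thus replaced by the information at the least informative state.

\begin{ex}{\rm
In (\ref{trig}), take $q=2$, $\beta_0=0$ and $|a|=1$. Then $M(x)$ is a rotation, $\max|w|=1$ and $K=1/\sqrt8$. For $\sqrt\Delta\ll\delta\ll1$, the optimal exponent is asymptotic to $n\sqrt\Delta\,\delta/\sqrt8$, which is linear in $\delta$.

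For the elasticity $\beta_2$ in (\ref{ckls}), we find $w(x)=x/2$ and $K(x)=\sigma(x;\beta_0)/(\sqrt2\,x)$. If the true elasticity is not $1$, then $\inf_xK(x)=0$. By (ii), every estimator then has exponent $o(n\sqrt\Delta\,\delta)$ in the same range.}\qed
\end{ex}

\section{Efficient estimating functions in the tails}\label{efficient}

Let $\mathcal A$ be a compact ball of drift parameters. Consider $G_n(\theta)=\sum_{i=1}^ng(\Delta,Y_i,Y_{i-1};\theta)$, where $g(\Delta,y,x;\theta)\in\R^q$ and $\theta\in\mathcal A\times B$.

\begin{con}\label{gcon}
For all $x$ and $\theta$, the function $g$ satisfies (\ref{eff}) and
\begin{equation}\label{mart}
g(0,x,x;\theta)=0,\qquad \partial_\Delta g(0,x,x;\theta)=-\tfrac12f(x;\beta).
\end{equation}
For $2i+j\le4$ and $k\le1$, the derivatives $\partial_\Delta^i\partial_y^j\partial_\theta^kg$ are continuous and bounded by $C(1+|y-x|)^{\max(2-j,0)}$, uniformly in $x$, $\theta$ and $\Delta\in[0,1]$.
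\end{con}

Given (\ref{eff}), the identities (\ref{mart}) hold for every approximate martingale estimating function of order at least two, by Lemma 2.4 of \citet{So}. The additional restriction is the uniform quadratic growth. It holds for $\Delta\,\partial_\beta H$, and for the Euler pseudo-score if the drift and its $\alpha$-derivative are bounded and continuous.

Let $\tilde\alpha_n$ be any estimator with values in $\mathcal A$. Let $\hat\beta_n^G$ be a root in $B$ of $G_n(\tilde\alpha_n,\cdot)$ that is closest to $\hat\beta_n$, and put $\hat\beta_n^G=\hat\beta_n$ if there is no root.

\begin{theo}\label{attain}
Assume Conditions \ref{bounded}, \ref{jets} and \ref{gcon}, and (\ref{zone}). Suppose either that $\ell$ is affine in $\beta$, or that
\begin{equation}\label{threshold}
\delta=o\big(\Delta^{(q-1)/(4q-2)}\big).
\end{equation}
Then $-\log\mathcal P_n(a^T\hat\beta_n^G)\sim\gamma_n$ and $-\log\mathcal P_n(a^T\hat\beta_n)\sim\gamma_n$.
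\end{theo}

These estimators depend on neither $a$ nor $\delta$. For $q=1$, (\ref{threshold}) is no restriction. For $q=2$ it reads $\delta=o(\Delta^{1/6})$, and the power of $\Delta$ is always below $1/4$. The conditions (\ref{eff}) therefore give optimal estimators well beyond the Gaussian zone.

To see that (\ref{threshold}) cannot be improved, we bend the model (\ref{trig}). Take $q\ge2$ and $\beta_0=0$, and let $x_*$ maximize the periodic function $|w|$ of that model. Let $\chi\in C_c^\infty(\R)$ vanish near $x_*$ and equal $1$ near $x_*+2\pi$. Put
\begin{equation}\label{bent}
b(x)=-\alpha\tanh x,\qquad \ell(x;\beta)=\beta^TF(x)+(a^T\beta)^2\chi(x).
\end{equation}
If $B$ is a small ball about $0$, then Conditions \ref{bounded} and \ref{jets} hold, and $M$, $w$ and $K=K(x_*)$ are unchanged. Let $\hat\beta_n^{\rm ML}$ maximize the exact likelihood given $Y_0$ over $B$, with the drift known.

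\begin{theo}\label{counter}
In the model (\ref{bent}), suppose that $\delta\to0$, $\delta/\Delta^{(q-1)/(4q-2)}\to\infty$ and $\Delta\gamma_n\to\infty$. (The last condition follows from the others if $\liminf n\Delta^2>0$.) Then
\[
-\log\mathcal P_n(a^T\hat\beta_n)\sim4^{-1/q}\gamma_n,\qquad
-\log\mathcal P_n(a^T\hat\beta_n^{\rm ML})\le(4^{-1/q}+o(1))\gamma_n .
\]
\end{theo}

On the paths responsible for the loss, the data determine $(a^T\beta)^2$ accurately but leave the sign of $a^T\beta$ open. A likelihood maximizer must choose a sign, whereas $\check\psi_n$ can take a value in between.

\section{Lemmas and proofs}\label{proofs}

We take $\Delta\le1\le T$. The letters $c$ and $C$ denote positive constants that do not depend on $n$, on the current state or on the parameter values in $B$. We write
\[
m(s)=\min(s^2,s^{2/q}),\qquad\text{so that}\qquad N^{2/q}m(s)\le m(Ns)\le N^2m(s)\quad(N\ge1).
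\]

Suppose that Condition \ref{bounded} holds. Put $z=(y-x)/\sqrt\Delta$ and $Z=z/\sigma(x;\beta)$, where $\beta$ is the true value. Let $E_x$ denote expectation when $X_0=x$ and $y=X_\Delta$, and let $Z_i$ be the value of $Z$ at $(x,y)=(Y_{i-1},Y_i)$. The exponential martingale inequality and It\^o's formula give
\begin{equation}\label{moments}
E_xe^{cz^2}\le C,\qquad |E_xZ|+|E_xZ^3|\le C\sqrt\Delta,\qquad |E_xZ^2-1|+|E_xZ^4-3|\le C\Delta .
\end{equation}
The first bound also holds for $y=X_t$ with $t\le\Delta$. With $r=\ell(\cdot\,;\beta')-\ell(\cdot\,;\beta)$, we have
\begin{equation}\label{Hdiff}
H(\beta')-H(\beta)=\tfrac12\sum_i\big\{(1-e^{-r})Z_i^2-r\big\}.
\end{equation}
In such sums, functions of the state are evaluated at $Y_{i-1}$.

We call $R(\Delta,y,x)$ a {\it remainder} if, uniformly in any parameters,
\[
|R|\le C(1+z^2),\qquad |R-\sqrt\Delta(c_1z+c_3z^3)|\le C\Delta(1+z^4),
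\]
where $c_1$ and $c_3$ are bounded and do not depend on $y$. By (\ref{moments}), a remainder satisfies
\begin{equation}\label{rem}
|E_xR|+E_x\big(|R|^2e^{c|R|}\big)\le C\Delta .
\end{equation}
Let $p(x,y;\beta)$ be the transition density over time $\Delta$.

\begin{lem}\label{onestep}
Assume Condition \ref{bounded}, and let $g$ satisfy Condition \ref{gcon}. Both $\partial_\beta\log p$ and $g/\Delta$ differ from $\frac12f(x;\beta)\{z^2/v(x;\beta)-1\}$ by a remainder. Moreover, for $j\ge C$ and every true value, each of
\[
\mathop{\rm osc}_{B}\Big\{\sum_i\log p(Y_{i-1},Y_i;\cdot)-H\Big\}\qquad\text{and}\qquad
\sup_{\mathcal A\times B}\big|G_n/\Delta-\partial_\beta H\big|
\]
exceeds $C(T+j)$ with probability at most $e^{-j}$. Here ${\rm osc}$ is the supremum minus the infimum.
\end{lem}

\pf{Proof} Put $k(y)=\int_x^y\sigma^{-1}$, $\tilde b=b/\sigma-\sigma'/2$ and $U=\frac12(\tilde b^2+\sigma\tilde b')$. The formula of \citet{DF}, which follows from Girsanov's theorem for $k(X)$, is
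\begin{equation}\label{density}
p(x,y;\beta)=\frac{1}{\sqrt{2\pi\Delta v(y)}}
\exp\Big\{-\frac{k(y)^2}{2\Delta}+\int_x^y\frac{\tilde b}{\sigma}\Big\}\;
E\exp\Big\{-\Delta\int_0^1U(y_t)\,dt\Big\},
\end{equation}
where $y_t=k^{-1}(tk(y)+\sqrt\Delta\,W^0_t)$ and $W^0$ is a standard Brownian bridge.

Since $|\partial_\beta y_t|\le C(|y-x|+\sqrt\Delta|W^0_t|)$, the last factor contributes $O(\Delta(1+|y-x|))$ to $\partial_\beta\log p$. Both $k(y)$ and $\partial_\beta k(y)$ are $y-x$ times a bounded function with bounded $y$-derivatives. Hence $-k\,\partial_\beta k/\Delta$ is $\frac12fz^2/v$ plus a remainder. The other terms give $-\frac12f(x;\beta)$ plus a remainder.

For $g$, expand to first order in $\Delta$, with error $O(\Delta^2(1+|y-x|)^2)$. Then expand $g(0,y,x;\theta)$ to third order and $\partial_\Delta g(0,y,x;\theta)$ to first order in $y-x$. By (\ref{eff}) and (\ref{mart}), the difference $R$ satisfies the second bound in the definition of a remainder. It satisfies the first because $\partial_y^2g$ is bounded. The same argument shows that $\partial_\theta R$ is a remainder.

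For each coordinate of a remainder, (\ref{rem}) gives $E_xe^{\pm cR}\le e^{C\Delta}$. Its sum over the $n$ steps therefore has $L^j$-norm at most $C(T+j)$. On a convex body of dimension $d$, Morrey's inequality bounds the oscillation of a function by a constant times the $L^{d+1}$-norm of its gradient. So both quantities in the lemma have $L^j$-norm at most $C(T+j)$ for $j\ge d+1$, and Markov's inequality applies. \qed

The lower bounds rest on the overlap $\omega(\Omega)=\int_\Omega\min(dP_{\beta_+},dP_{\beta_-})$ of two laws of $(Y_0,\dots,Y_n)$ on a set $\Omega$. If at each point of $\Omega$ an estimator is in error for at least one of $\beta_\pm$, then its two error probabilities add up to at least $\omega(\Omega)$.

\begin{lem}\label{overlap}
Let $\beta,\beta_\pm\in B$ depend on $n$, with $|\beta_\pm-\beta|=O(\delta)$. Put $r_\pm=\ell(\cdot\,;\beta_\pm)-\ell(\cdot\,;\beta)$ and $\bar r=\max(|r_+|,|r_-|)$.
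\begin{itemize}
\item[(i)] Assume Condition \ref{general}. Fix $x_*$ and a non-zero $\varphi\in C_c^\infty(\R)$ with $\varphi\geq0$. Let $\phi=\varphi((\cdot-x_*)/\rho)$ with $\rho=\rho_n\le1$, and suppose that its support $S$ lies in a fixed compact subinterval of $I$. If $\epsilon=\Delta/\rho^2\to0$, $\delta\rho\to0$ and $\sup_S\bar r=O(\sqrt\epsilon)$, then
\[
-\log\omega(S^{n+1})\le T\,\mathcal E_\beta\big(\phi;\bar r^2/(4\Delta)\big)+o(T/\rho^2).
\]
\item[(ii)] Under Condition \ref{bounded} and (\ref{zone}), $-\log\omega(\R^{n+1})\le\frac n4\int\bar r^2d\mu_\beta+o(n\delta^2)$.
\end{itemize}
\end{lem}

\pf{Proof} We first reduce (i) to Condition \ref{bounded}. Take a compact interval $I'\subset I$ whose interior contains the fixed subinterval. Modify $b$ and $\ell$ outside $I'$ so that Condition \ref{bounded} holds. The two models have the same transition density when killed on leaving $I'$. This killed density is given by (\ref{density}), with the expectation restricted to bridges that stay in $I'$. On $S\times S$, the original transition density is therefore at least $1-Ce^{-c/\Delta}$ times the modified one. The two invariant densities are proportional on $I'$, with a factor bounded away from $0$ and $\infty$. Thus $\mathcal E_\beta$ is unchanged, and passing to the original model lowers $\log\omega(S^{n+1})$ by at most $C+Cne^{-c/\Delta}=o(T)$.

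Now assume Condition \ref{bounded}. Let $\Pi=e^{\Delta L_\beta}$, which is self-adjoint in $L^2(\mu_\beta)$. Let $P^*$ be the law of the stationary Markov chain on $S$ with transition density and invariant law
\[
p(x,y;\beta)\frac{\phi(y)}{\Pi\phi(x)},\qquad d\nu=\frac{\phi\,\Pi\phi}{\langle\phi,\Pi\phi\rangle}\,d\mu_\beta .
\]
We have $\Pi\phi=\phi+O(\sqrt\epsilon)$, and $\int\phi\,d\mu_\beta$, $\|\phi\|^2$ and $\langle\phi,\Pi\phi\rangle$ are all of order $\rho$. By Jensen's inequality,
\begin{equation}\label{jensen}
-\log\omega(S^{n+1})\le E^*\log\frac{dP^*}{dP_\beta}-E^*\min_\pm\log\frac{dP_{\beta_\pm}}{dP_\beta}.
\end{equation}
The first term is at most $\log(C/\rho)+n\int\log(\phi/\Pi\phi)\,d\nu$, and $\log(C/\rho)=o(T/\rho^2)$. Jensen's inequality, first for $\nu$ and then for the spectral measure of $\phi$, gives
\[
\int\log\frac{\phi}{\Pi\phi}\,d\nu\le\log\frac{\|\phi\|^2}{\langle\phi,\Pi\phi\rangle}\le\Delta\,\mathcal E_\beta(\phi;0).
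\]

For the second term, integrate the expansion in Lemma \ref{onestep} from $\beta$ to $\beta_\pm$. This gives
\[
\xi_\pm:=\log\frac{p(x,y;\beta_\pm)}{p(x,y;\beta)}=\tfrac12\big\{(1-e^{-r_\pm(x)})Z^2-r_\pm(x)\big\}+\delta R_\pm
\]
with remainders $R_\pm$. Note that $\delta\sqrt\Delta=o(\sqrt\epsilon)$ and $\delta\Delta=o(\epsilon)$. By (\ref{moments}) and (\ref{rem}), uniformly for $x\in S$,
\[
E_x\xi_\pm=-\tfrac14r_\pm^2+o(\epsilon),\qquad E_x\xi_\pm^2=O(\epsilon),\qquad {\rm Cov}_x(\xi_\pm,z)=o(\sqrt\epsilon).
\]
We also have $\phi(y)=\phi(x)+\sqrt\Delta\,\phi'(x)z+O(\epsilon z^2)$ and $\sqrt\Delta\,\phi'=O(\sqrt\epsilon)$. Hence ${\rm Cov}_x(\xi_\pm,\phi(y))=o(\epsilon)$.

Under $P^*$, the conditional mean of $\xi_\pm$ is $E_x\xi_\pm+{\rm Cov}_x(\xi_\pm,\phi(y))/\Pi\phi(x)$. The second summand is $o(\epsilon)$ in $L^1(\nu)$, because $\Pi\phi$ cancels against the density of $\nu$. Likewise $E^*\xi_\pm^2=O(\epsilon)$, so the martingale part of the sum of the $\xi_\pm$ is $O(\sqrt{n\epsilon})$ in $L^2(P^*)$. The initial densities contribute $O(1)$, and $n\epsilon=T/\rho^2\to\infty$. Therefore
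\[
-E^*\min_\pm\log\frac{dP_{\beta_\pm}}{dP_\beta}\le\frac n4\int\bar r^2d\nu+o(n\epsilon)
=\frac n4\,\frac{\int\bar r^2\phi^2d\mu_\beta}{\|\phi\|^2}+o(n\epsilon).
\]
This proves (i).

For (ii), use (\ref{jensen}) with $P^*=P_\beta$ and $S=\R$. Now $E_x\xi_\pm=-\frac14r_\pm^2+O(\delta^3+\delta\Delta)$ and $E_x\xi_\pm^2=O(\delta^2)$. The initial term is bounded by $C(1+|Y_0|)$, which has bounded mean. \qed

We next study the eigenvalues. Write $\|h\|_{C^q}$ for the largest supremum norm of $h,h',\dots,h^{(q)}$, and put $Jh(x)=(h^{(j)}(x)/j!)_{j=0}^{q-1}$.

\begin{lem}\label{eigen}
Assume Conditions \ref{bounded} and \ref{jets}.
\begin{itemize}
\item[(i)] Suppose that $\|h\|_{C^q}\le C_1$ and $\inf_x|Jh(x)|\ge c_0$. Then
\[
\lambda_\beta\big(\min\{s^2h^2,m(s)\}\big)\ge c\,m(s)\qquad\text{for all }s>0,\ \beta\in B,
\]
where $c$ depends only on $C_1$ and the model.
\item[(ii)] Let $s_n>0$, $A_n\to\infty$ and $\beta_n\to\beta_0$. Suppose that $\|h_n-u_n^Tf_0\|_{C^q}\to0$, where $(u_n)$ is bounded and $|a^Tu_n|\ge1$. Then
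\[
\lambda_n:=\lambda_{\beta_n}\big(\min\{\tfrac14s_n^2h_n^2,\,A_nm(s_n)\}\big)\ge(1-o(1))\Lambda(s_n).
\]
\end{itemize}
\end{lem}

\pf{Proof of Lemmas \ref{eigen} and \ref{shape}} Under Condition \ref{bounded}, $\mu_\beta'/\mu_\beta$ is bounded. Moreover, $\mu_\beta$ is comparable to $\exp(2\int_0^xb/v)$, whose logarithmic derivative is bounded away from zero and points inwards for large $|x|$. The criterion of \citet{Mu} therefore gives the Poincar\'e inequality ${\rm Var}_{\mu_\beta}(\phi)\le C\int\phi'^2d\mu_\beta$, uniformly in $\beta$. For large $s$ we put $\rho=s^{-1/q}$, so that $m(s)=\rho^{-2}=s^2\rho^{2q-2}$.

\smallskip
{\it Step 1: proof of (i).} For $y\in[0,1]$, Taylor's formula gives $\rho^{1-q}h(x+\rho y)=Q(y)+O(\rho)$. Here $Q$ is a polynomial of degree less than $q$ whose coefficient vector has norm at least $c_0$. By equivalence of norms on polynomials, $|Q|\ge c$ on a subinterval of $[0,1]$ of length $c$. So there is a $\rho_0>0$ such that, for $\rho\le\rho_0$, every interval $I_1$ of length $\rho$ contains an interval $I_2$ of length $c\rho$ on which $s^2h^2\ge c\rho^{-2}$. Now
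\[
\int_{I_1}\phi^2d\mu_\beta\le C\rho^2\int_{I_1}\phi'^2d\mu_\beta+C\int_{I_2}\phi^2d\mu_\beta .
\]
Summing over a partition of $\R$ proves (i) for $s\ge\rho_0^{-q}$.

The case $\rho=\rho_0$ also gives an interval $I_2$ with $\mu_\beta(I_2)\ge c$ on which $|h|\ge c$. The Poincar\'e inequality yields $\|\phi\|^2\le C\|\phi'\|^2+C\int_{I_2}\phi^2d\mu_\beta$. This proves (i) for the remaining $s$.

\smallskip
{\it Step 2: upper bounds for $\Lambda$.} Approximating the constant function gives $\lambda_\beta(V)\le\int V\,d\mu_\beta$. Equality makes the constant an eigenfunction, and so forces $V$ to be constant. Taking $u=\mathcal I^{-1}a/\Sigma$ shows that $\Lambda(s)\le s^2/(2\Sigma)$, with strict inequality as stated in Lemma \ref{shape}. As an infimum of non-negative affine functions of $s^2$, $\Lambda$ is continuous and $\Lambda(s)/s^2$ is non-increasing.

The function $w$ is not identically zero. To see this, write $a=\sum_{j<q}t_j(x)f_0^{(j)}(x)/j!$, so that $t_{q-1}=w$. Let $k$ be the largest index with $t_k\not\equiv0$. If $k<q-1$, differentiation in $x$ gives a non-trivial linear relation between $f_0(x),\dots,f_0^{(k+1)}(x)$ at some $x$. This contradicts the invertibility of $M(x)$. Hence $K<\infty$.

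Take $x$ with $w(x)\ne0$ and a monic $Q(y)=\sum_{j<q}Q_jy^j$. Put
\begin{equation}\label{urho}
u_\rho=w(x)^{-1}M(x)^{-1}\big(Q_j\rho^{q-1-j}\big)_{j=0}^{q-1}.
\end{equation}
As $\rho\to0$, we have $a^Tu_\rho\to1$ and $u_\rho^Tf_0(x+\rho y)=\rho^{q-1}\{Q(y)/w(x)+O(\rho)\}$ for bounded $y$. For $\phi=\varphi((\cdot-x)/\rho)$ with $\int\varphi^2=1$, it follows that
\begin{equation}\label{local}
\rho^2\,\mathcal E_{\beta_0}\big(\phi;\tfrac14s^2(u_\rho^Tf_0)^2\big)\to
\int\Big\{\frac{v(x;\beta_0)}2\varphi'^2+\frac{Q^2}{4w(x)^2}\varphi^2\Big\}dy .
\end{equation}
A dilation shows that, for $A,A'>0$,
\begin{equation}\label{dilate}
\inf_{Q,\varphi}\int(A\varphi'^2+A'Q^2\varphi^2)\,dy=e_qA^{1-1/q}A'^{1/q}.
\end{equation}
The infimum of the limit in (\ref{local}) is thus $K(x)$, and $\limsup_{s\to\infty}s^{-2/q}\Lambda(s)\le K$.

In particular, $\Lambda\le Cm$. Part (i) with $h=u^Tf_0/|u|$ shows that the eigenvalue in (\ref{Lambda}) is at least $c\,m(s|u|/2)$. Hence $\Lambda\asymp m$ and $K>0$, and the infimum in (\ref{Lambda}) can be restricted to a bounded set that does not depend on $s$.

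\smallskip
{\it Step 3: lower bounds for $\lambda_n$.} By passing to subsequences, we may assume that $u_n\to u$ and $s_n\to s\in[0,\infty]$. If $s<\infty$, the truncation is eventually inactive.

Let $s=0$. The Poincar\'e inequality gives $\lambda_\beta(V)\ge\int V\,d\mu_\beta-C\|V\|_\infty^2$. Hence $\liminf\lambda_n/s_n^2\ge\frac12u^T\mathcal Iu\ge1/(2\Sigma)$.

Let $0<s<\infty$. The substitution $\varphi=\phi\sqrt{\mu_\beta}$ turns the denominator of $\mathcal E_\beta$ into $\int\varphi^2dx$, and the numerator into
\[
\int\Big\{\tfrac12v\Big(\varphi'-\frac{\mu_\beta'}{2\mu_\beta}\varphi\Big)^2+V\varphi^2\Big\}dx .
\]
The functions $v$, $\mu_\beta'/\mu_\beta$ and $V$ converge uniformly along our sequence. Therefore $\lambda_n\to\lambda_{\beta_0}(\frac14s^2(u^Tf_0)^2)\ge\Lambda(s)$.

Let $s=\infty$ and $\rho=s_n^{-1/q}$. We claim that $\liminf\rho^2\lambda_n\ge K$, and we may assume that $\rho^2\lambda_n$ converges to a finite limit. Fix $N$. Choose smooth functions $\chi_k$, supported in intervals of length $2N\rho$, with $\sum\chi_k^2=1$ and $\sum\chi_k'^2\le C(N\rho)^{-2}$. Apply the identity
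\[
\sum_k\{(\chi_k\phi)'\}^2=\phi'^2+\phi^2\sum_k\chi_k'^2
\]
to a nearly optimal $\phi$, and rescale the piece with the smallest quotient. This gives points $x_n$ and functions $\varphi_n$, supported in $[-N,N]$ and with $\int\varphi_n^2=1$, such that
\[
\int\Big[\frac{v(x_n;\beta_0)}2\varphi_n'^2+\min\big\{\tfrac14(Q_n+O(\rho))^2,A_n\big\}\varphi_n^2\Big]dy\le\rho^2\lambda_n+\frac C{N^2}+o(1),
\]
where $Q_n(y)=\sum_{j<q}\rho^{j+1-q}h_n^{(j)}(x_n)y^j/j!$.

Along a subsequence, $\varphi_n$ converges uniformly, and weakly in $H_0^1(-N,N)$, to a function of norm one. The $Q_n$ are bounded. Otherwise the minimum would tend to infinity almost everywhere along a further subsequence, contradicting Fatou's lemma. So we may assume that $Q_n$ converges, that $v(x_n;\beta_0)\to v_*$ and that $w(x_n)\to w_*$.

Let $t$ be the coefficient of $y^{q-1}$ in the limit of $Q_n$. Then $M(x_n)u_n=Jh_n(x_n)+o(1)\to(0,\dots,0,t)^T$, so $|tw_*|=|a^Tu|\ge1$. By (\ref{dilate}), the lower limit of the integral is at least $e_q(v_*/2)^{1-1/q}(4w_*^2)^{-1/q}\ge K$. Letting $N\to\infty$ proves the claim.

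\smallskip
{\it Step 4: conclusion.} Apply Step 3 with $\beta_n=\beta_0$ and $h_n=u_n^Tf_0$, where $u_n$ is nearly optimal in (\ref{Lambda}). Together with Step 2, this gives both asymptotic formulas in Lemma \ref{shape}. With these formulas, Step 3 proves (ii). \qed

The next lemma accounts at once for the cost of unusual increments and the cost of an unusual occupation measure. We write ${\rm Lip}(V)$ for the Lipschitz constant of $V$.

\begin{lem}\label{FK}
Assume Condition \ref{bounded}. For every $\eta\in(0,1)$ there are $c_\eta,C_\eta>0$ with the following property. Let $\tau$ be measurable with $\|\tau\|_\infty\le c_\eta$. Let $V$ be Lipschitz with $0\le V\le\bar V$, where $\epsilon=\Delta(1+\bar V)\le c_\eta$. Then
\[
E_\beta\exp\sum_i\big\{\tau(Z_i^2-1)-(1+\eta)\tau^2-\Delta V\big\}
\le\eta^{-1}\exp\big\{-T(1-\eta)\lambda_\beta(V)+C_\eta TD\big\},
\]
where $D=\Delta+\bar V\sqrt\epsilon+{\rm Lip}(V)\sqrt\Delta$.
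\end{lem}

\pf{Proof} Put $\lambda=(1-\eta)\lambda_\beta(V)\le\bar V$ and
\[
\phi=1+\lambda(-L_\beta+V-\lambda)^{-1}1,
\]
with $\phi=1$ if $\lambda=0$. The resolvent preserves positivity, and its norm is at most $1/(\eta\lambda_\beta(V))$. So $\phi\ge1$ and $\int\phi\,d\mu_\beta\le1/\eta$. Moreover, $\phi$ is a $C^2$ solution of
\[
L_\beta\phi=(V-\lambda)\phi-V,
\]
and hence $|L_\beta\phi|\le\bar V\phi$.

The function $\zeta=\phi'/\phi$ satisfies $\zeta'=-\zeta^2-2b\zeta/v+2L_\beta\phi/(v\phi)$. Thus $\zeta'\le-\zeta^2/2$ wherever $|\zeta|\ge C\sqrt{1+\bar V}$. If $\zeta$ took such a value, it would explode at a finite distance to the left or to the right. Therefore $|\phi'|\le C\sqrt{1+\bar V}\,\phi$ and $|\phi''|\le C(1+\bar V)\phi$. It follows that
\begin{equation}\label{ratio}
\Big|\frac{\phi(y)}{\phi(x)}-1-\sqrt\Delta\,\zeta(x)z\Big|\le C\epsilon z^2e^{C|z|},\qquad \sqrt\Delta\,|\zeta(x)|\le C\sqrt\epsilon .
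\end{equation}
By Dynkin's formula, (\ref{moments}) and (\ref{ratio}),
\[
E_x\frac{\phi(y)}{\phi(x)}\le1+\int_0^\Delta E_x\Big[(V(X_t)-\lambda)\frac{\phi(X_t)}{\phi(x)}\Big]dt\le1+\Delta\{V(x)-\lambda+CD\}.
\]
Expanding the exponential to second order and using the same bounds gives, with $\tau=\tau(x)$,
\[
E_x\Big[\big(e^{\tau(Z^2-1)}-1\big)\frac{\phi(y)}{\phi(x)}\Big]
\le\tau^2(1+C|\tau|+C\sqrt\epsilon)+C\epsilon|\tau|\le(1+\eta)\tau^2+C_\eta\epsilon^2 .
\]
Since $\epsilon^2\le2\Delta D$, adding the last two displays yields
\[
E_x\big[e^{\tau(Z^2-1)}\phi(y)\big]\le\phi(x)\exp\big\{(1+\eta)\tau^2+\Delta V(x)-\Delta\lambda+C_\eta\Delta D\big\}.
\]
Iterate this inequality, and use $\phi(Y_n)\ge1$ and $E_\beta\phi(Y_0)\le1/\eta$. \qed

We record two consequences under Conditions \ref{bounded} and \ref{jets}. For the first, assume (\ref{zone}) and put $s=\delta/\sqrt\Delta$. Then
\begin{equation}\label{small}
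\Delta\,m(s)\to0,\qquad \Delta+\delta=o(m(s)),\qquad c(n\delta^2)^{1/q}\le\gamma_n\le Cn\delta^2 .
\end{equation}
Fix $\eta\in(0,1/4)$, and suppose that functions $\tau$, $h$ and $\Gamma$ satisfy
\begin{equation}\label{penalty}
\|\tau\|_\infty=O(\delta),\qquad\|h'\|_\infty=O(1),\qquad \Gamma\ge(1+\eta)\tau^2+\tfrac14(1-3\eta)\delta^2h^2 .
\end{equation}
Apply Lemma \ref{FK} with $V=(1-3\eta)V_h$, where $V_h=\min\{\frac14s^2h^2,A_nm(s)\}$. Here ${\rm Lip}(V)\sqrt\Delta\le C\delta\sqrt{A_nm(s)}$. By (\ref{small}), if $A_n\to\infty$ slowly enough, then $\epsilon\to0$ and $D=o(m(s))$. Hence
\begin{equation}\label{sharp}
E_\beta\exp\sum_i\{\tau(Z_i^2-1)-\Gamma\}\le\exp\{-(1-4\eta)T\lambda_\beta(V_h)+o(\gamma_n)\}.
\end{equation}

The second consequence is a discretization bound. Let $\Delta\le d\le{\rm diam}\,B$ and $nd^2\ge1$. Use (\ref{moments}), and Lemma \ref{FK} with $V=0$ and $\tau$ equal to $\pm cd$ times a coordinate of $f$. They show that, outside an event of probability $Ce^{-nd^2}$,
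\[
\sum_iZ_i^2\le Cn,\qquad|\partial_\beta H(\beta)|\le Cnd .
\]
The Hessian of $H$ is then $O(n)$ on $B$. Let $\Phi(\beta')$ be either $H(\beta')-H(\beta)$ or $(\beta'-\beta)^T\partial_\beta H(\beta')$. Within distance $2d$ of $\beta$, its Lipschitz constant is then at most $Cnd$. For any $B'\subset B$ within that distance of $\beta$, a net of mesh $c/(nd)$ gives
\begin{equation}\label{net}
P_\beta\Big(\sup_{B'}\Phi\ge-t\Big)\le Ce^{-nd^2}+C(nd^2)^q\sup_{\beta'\in B'}P_\beta\big(\Phi(\beta')\ge-t-1\big).
\end{equation}

\begin{lem}\label{sup}
Assume Conditions \ref{bounded} and \ref{jets}.
\begin{itemize}
\item[(i)] There is a $c>0$ such that, if $d_n/\Delta\to\infty$ and $nd_n^2\to\infty$, then for large $n$ and all $\beta\in B$,
\[
P_\beta\Big(\sup_{|\beta'-\beta|\ge d_n}H(\beta')\ge H(\beta)\Big)\le\exp\{-cT\,m(d_n/\sqrt\Delta)\}.
\]
\item[(ii)] Under (\ref{zone}), uniformly for $|\beta-\beta_0|\le\varepsilon_n$,
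\[
P_\beta\Big(\sup_{|a^T(\beta'-\beta)|\ge2\delta}H(\beta')\ge H(\beta)\Big)\le e^{-(1-o(1))\gamma_n}.
\]
\end{itemize}
\end{lem}

\pf{Proof} By (\ref{Hdiff}), $t\{H(\beta')-H(\beta)\}=\sum_i\{\tau(Z_i^2-1)-\Gamma\}$ with
\[
\tau=\tfrac t2(1-e^{-r}),\qquad\Gamma=\tfrac t2(r-1+e^{-r}).
\]
Since $r$ is bounded, we can fix a small $t=t_0>0$ such that, for all small $\kappa>0$,
\begin{equation}\label{crude}
\|\tau\|_\infty\le c_{1/2},\qquad\Gamma\ge\tfrac32\tau^2+\kappa r^2 .
\end{equation}

Let $d\ge d_n$, $d\le|\beta'-\beta|\le2d$ and $m_d=m(d/\sqrt\Delta)$. Take $V=\kappa\min(r^2/\Delta,m_d)$. Lemma \ref{eigen}(i) with $h=r/d$ gives $\lambda_\beta(V)\ge c\kappa m_d$. In Lemma \ref{FK} we have
\[
\epsilon\le\Delta+C\kappa,\qquad D\le\Delta+\kappa m_d\big(\sqrt\epsilon+Cd/\sqrt{m_d}\big).
\]
Here $\Delta/m_d\to0$ and $d/\sqrt{m_d}\le C\Delta^{1/(2q)}$, uniformly in $d$. For a small fixed $\kappa$ and large $n$, it follows that
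\[
P_\beta\big(H(\beta')-H(\beta)\ge-1\big)\le Ce^{-cTm_d}.
\]
Now apply (\ref{net}), and sum over $d=2^jd_n$, $j\geq0$. This proves (i), because $(nd^2)^{1/q}\le Tm_d\le nd^2$ and $m_{2d}\ge2^{2/q}m_d$.

For (ii), choose $N$ so large that both $e^{-nN^2\delta^2}$ and the bound in (i) for $d_n=N\delta$ are at most $e^{-2\gamma_n}$. It remains to consider $|\beta'-\beta|\le N\delta$. For $t=1/2$ we have $\tau^2=(1+O(\delta))r^2/16$ and $\Gamma=(1+O(\delta))r^2/8$. So (\ref{penalty}) holds with $h=r/(2\delta)$. Lemma \ref{eigen}(ii) with $u_n=(\beta'-\beta)/(2\delta)$ gives $T\lambda_\beta(V_h)\ge(1-o(1))\gamma_n$. This is uniform in $\beta$ and $\beta'$, because that lemma allows arbitrary sequences. Combine (\ref{sharp}) and (\ref{net}), note that $\log(n\delta^2)=o(\gamma_n)$ by (\ref{small}), and let $\eta\to0$. \qed

\pf{Proof of Theorem \ref{universal}} Fix $x_*\in I$. The first $q-1$ coordinates of $J(x_*;\beta_0+u)$ define a continuous map from the sphere $|u|=\delta_n$ in $\R^q$ to $\R^{q-1}$. By the Borsuk--Ulam theorem, it takes the same value at two antipodal points $\pm u$. For $\beta_\pm=\beta_0\pm u$ and $x$ near $x_*$, we obtain
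\[
|\ell(x;\beta_+)-\ell(x;\beta_-)|\le C\delta_n|x-x_*|^{q-1}.
\]
Apply Lemma \ref{overlap}(i) with $\beta=\beta_-$, $\rho=(\sqrt\Delta/\delta_n)^{1/q}$ and a fixed $\varphi$ supported near $0$. Its assumptions hold because $q\ge2$ and $\delta_n\rho^{q-1}=\sqrt\Delta/\rho$. The overlap is at least $\exp(-CT/\rho^2)$, and $T/\rho^2=n\Delta^{1-1/q}\delta_n^{2/q}$. Since $|\beta_+-\beta_-|=2\delta_n$, this proves the lower bound. The upper bound follows from Lemma \ref{sup}(i). \qed

\pf{Proof of Theorem \ref{exact}} Put $\psi=a^T\beta$. If $\check\psi_n>\psi+\delta$, then some $t>\psi+\delta$ satisfies $H^+(t+\delta)>H^-(t-\delta)\ge H(\beta)$. If $\check\psi_n<\psi-\delta$, then $H(\beta)\le H^+(\psi)\le H^-(\psi-2\delta)$. In both cases the event in Lemma \ref{sup}(ii) occurs. So $\mathcal P_n(\check\psi_n)\le e^{-(1-o(1))\gamma_n}$.

For the lower bounds, we may assume that $s_n=\delta/\sqrt\Delta\to s\in[0,\infty]$. Fix $\eta>0$. In each case we apply Lemma \ref{overlap} with $\beta=\beta_0$ to a pair with $|\beta_\pm-\beta_0|=O(\delta)$ and $a^T(\beta_+-\beta_-)>2\delta$.

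If $s=0$, take $\beta_\pm=\beta_0\pm(1+\eta)\delta u$ with $u=\mathcal I^{-1}a/\Sigma$. Part (ii) of the lemma gives $-\log\omega\le((1+\eta)^2+o(1))\,n\delta^2/(2\Sigma)$.

If $0<s<\infty$, define $\beta_\pm$ in the same way, where $u$ and $\phi\ge0$ come within $\eta$ of the infimum $\Lambda(s)$. Part (i) with $\rho=1$ gives $-\log\omega\le T\{(1+\eta)^2(\Lambda(s)+\eta)+o(1)\}$.

If $s=\infty$, we need only Condition \ref{general}. Take $x$ as in (ii), $\rho=s_n^{-1/q}$, and $u_\rho$ from (\ref{urho}). By the inverse function theorem, there are $\beta_\pm=\beta_0\pm(1+\eta)\delta u_\rho+O(\delta^2)$ with
\[
J(x;\beta_\pm)=J(x;\beta_0)\pm(1+\eta)\delta M(x)u_\rho .
\]
Since the first $q$ Taylor coefficients of $r_\pm$ are prescribed exactly, we have for bounded $y$
\[
r_\pm(x+\rho y)=\pm(1+\eta)\frac{\sqrt\Delta}{\rho}\Big\{\frac{Q(y)}{w(x)}+O(\rho)\Big\}.
\]
Choose $Q$ and $\varphi\ge0$ so that the limit in (\ref{local}) is below $K(x)+\eta$. Part (i) of the lemma gives $-\log\omega\le T\rho^{-2}\{(1+\eta)^2(K(x)+\eta)+o(1)\}$.

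Letting $\eta\to0$ proves (ii). Taking also the infimum over $x$ and using Lemma \ref{shape} completes the proof of (i). \qed

\pf{Proof of Theorem \ref{attain}} By Theorem \ref{exact}, only an upper bound for $\mathcal P_n$ is needed. Let $|\beta-\beta_0|\le\varepsilon_n$, and let $N$ be large. Define
\[
B'=\{\beta':|\beta'-\beta|=N\delta\}\cup\{\beta':|\beta'-\beta|\le3N\delta,\ |a^T(\beta'-\beta)|\ge\delta\}.
\]
For $\beta'\in B'$, put $\tilde r=(\beta'-\beta)^Tf(\cdot\,;\beta')$. Then
\[
\Phi(\beta'):=(\beta'-\beta)^T\partial_\beta H(\beta')=\sum_i\{\tau(Z_i^2-1)-\Gamma_0\},
\]
where $\tau=\frac12\tilde re^{-r}$ and $\Gamma_0=\frac12\tilde r(1-e^{-r})$. We have $\frac12\tilde rr-\frac14\tilde r^2=\frac14r^2-\frac14(\tilde r-r)^2$, and both $r$ and $\tilde r$ are $O(\delta)$. For $\eta<1/4$ and large $n$, it follows that
\[
\Gamma_0\ge(1+\eta)\tau^2+\tfrac14(1-3\eta)r^2-(\tilde r-r)^2 .
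\]
If $\ell$ is affine in $\beta$, then $\tilde r=r$. In general $n\|\tilde r-r\|_\infty^2=O(n\delta^4)$, which is $o(\gamma_n)$ under (\ref{threshold}). Hence (\ref{sharp}), with $h=r/\delta$ and $\Gamma=\Gamma_0+(\tilde r-r)^2$, gives
\[
E_\beta e^{\Phi(\beta')}\le\exp\{-(1-4\eta)T\lambda_\beta(V_h)+o(\gamma_n)\}.
\]

We have $T\lambda_\beta(V_h)\ge(1-o(1))\gamma_n$ on all of $B'$. On the second set in its definition, this is Lemma \ref{eigen}(ii). On the sphere, Lemma \ref{eigen}(i) gives $\lambda_\beta(V_h)\ge c\,m(Ns/2)$, which exceeds $\Lambda(s)$ for large $N$.

By Lemma \ref{onestep} with $j=2\gamma_n$, outside an event of probability $e^{-2\gamma_n}$,
\[
\sup_{\beta'\in B'}\big|(\beta'-\beta)^TG_n(\tilde\alpha_n,\beta')/\Delta-\Phi(\beta')\big|\le CN\delta(T+\gamma_n).
\]
The right-hand side is $o(\gamma_n)$ by (\ref{small}). Now use (\ref{net}) and Lemma \ref{sup}(i), and let $\eta\to0$. Outside an event of probability $e^{-(1-o(1))\gamma_n}$, we obtain
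\[
|\hat\beta_n-\beta|\le N\delta\qquad\text{and}\qquad(\beta'-\beta)^TG_n(\tilde\alpha_n,\beta')<0\quad\text{for all }\beta'\in B'.
\]
By Brouwer's theorem, there is then a root within $N\delta$ of $\beta$. The root $\hat\beta_n^G$ therefore lies within $3N\delta$ of $\beta$. It cannot belong to $B'$, so $|a^T(\hat\beta_n^G-\beta)|<\delta$.

For $G_n=\Delta\,\partial_\beta H$, the maximizer $\hat\beta_n$ is interior on this event, and hence equals $\hat\beta_n^G$. This gives the second assertion. \qed

\pf{Proof of Theorem \ref{counter}} Here $s=\delta/\sqrt\Delta\to\infty$. Put $\rho=s^{-1/q}$. The assumptions give
\begin{equation}\label{orders}
\gamma_n\sim KT/\rho^2=Kn\delta^2\rho^{2q-2},\qquad\rho^{q-1}=o(\delta),\qquad T+\Delta^{-1}+\log n=o(\gamma_n).
\end{equation}
Lemma \ref{sup}(ii) with $\delta/2$ in place of $\delta$ shows that $-\log\mathcal P_n(a^T\hat\beta_n)\ge(1-o(1))T\Lambda(s/2)$, and $T\Lambda(s/2)\sim4^{-1/q}\gamma_n$. It remains to bound $\mathcal P_n(a^T\tilde\beta)$ from below, where $\tilde\beta$ is $\hat\beta_n$ or $\hat\beta_n^{\rm ML}$.

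\smallskip
{\it Step 1: the estimator fits $\ell$ along the path.} Put
\[
\mathcal D(\beta',\beta)=\sum_i\{\ell(Y_{i-1};\beta')-\ell(Y_{i-1};\beta)\}^2 .
\]
By (\ref{crude}) and Lemma \ref{FK} with $V=0$,
\[
E_\beta\exp\big[t_0\{H(\beta')-H(\beta)\}+\kappa\mathcal D(\beta',\beta)\big]\le2e^{CT}.
\]
Outside an event of probability $e^{-n}$, the expression in square brackets is $Cn$-Lipschitz in $\beta'$. A net of mesh $1/n$ shows that its supremum over $B$ is at most $C\gamma_n$, except with probability $Ce^{-2\gamma_n}$. With the same exceptional probability, $H(\tilde\beta)-H(\beta)\ge-C\gamma_n$. This is trivial for $\hat\beta_n$, and it follows from Lemma \ref{onestep} for $\hat\beta_n^{\rm ML}$. Hence
\begin{equation}\label{fit}
P_\beta\big(\mathcal D(\tilde\beta,\beta)>C\gamma_n\big)\le Ce^{-2\gamma_n}.
\end{equation}

{\it Step 2: a set of paths with large overlap.} Fix $\eta_0>0$. By (\ref{dilate}), we can choose a monic $Q$ and a normalized $\varphi\ge0$ with
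\[
\int\Big\{\tfrac12\varphi'^2+\frac{Q^2}{16w(x_*)^2}\varphi^2\Big\}dy\le(4^{-1/q}+\eta_0)K .
\]
Let $\eta>0$ be small, and put $\beta_\pm=\pm\frac12(1+\eta)\delta u_\rho$, with $u_\rho$ from (\ref{urho}) at $x_*$. Divide the observations into $q+1$ consecutive blocks of length $\lfloor\eta n\rfloor$, followed by one block containing the rest. Let $\Omega$ be the event that
\begin{itemize}
\item block $j$ lies in $x_*+\rho[2j,2j+1]$, for $j=1,\dots,q$;
\item block $q+1$ lies in $x_*+2\pi+\rho[0,1]$;
\item the last block lies in $x_*+\rho\,{\rm supp}\,\varphi$.
\end{itemize}

The quadratic terms in (\ref{bent}) are the same for $\beta_+$ and $\beta_-$. So $\ell(\cdot\,;\beta_+)-\ell(\cdot\,;\beta_-)=2\beta_+^TF$, which by periodicity is $O(\sqrt\Delta/\rho)$ on all these sets. Apply Lemma \ref{overlap}(i) to each short block with $\beta=\beta_-$, and to the last block with $\beta=0$. By (\ref{density}), the transitions between blocks satisfy $p(x,y;\beta_\pm)\ge e^{-C/\Delta}\mu_{\beta_\pm}(y)$. A minimum of products is at least the product of the minima, so (\ref{orders}) gives
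\[
\omega(\Omega)\ge\exp\big\{-(4^{-1/q}+\eta_0+C\eta+o(1))\gamma_n\big\},
\]
where $C$ does not depend on $\eta$. By (\ref{fit}), for small $\eta_0$ and $\eta$ the same bound holds for $\Omega'=\Omega\cap\{\mathcal D(\tilde\beta,\beta_+)\le C\gamma_n\}$.

\smallskip
{\it Step 3: the estimator chooses a sign.} On $\Omega'$, each short block contains a point at which
\[
(\tilde\beta-\beta_+)^TF+\{(a^T\tilde\beta)^2-(a^T\beta_+)^2\}\chi=O\big(\sqrt{\gamma_n/n}\big)=O(\delta\rho^{q-1}).
\]
For the first $q$ blocks, $\chi=0$. The space of functions $y\mapsto u^TF(x_*+\rho y)$ has a basis that converges to $1,y,\dots,y^{q-1}$ uniformly on $[0,2q+1]$. Our $q$ points are at least one apart in the variable $y$. Interpolation therefore shows that $(\tilde\beta-\beta_+)^TF=O(\delta\rho^{q-1})$ on all of $x_*+\rho[0,2q+1]$.

By periodicity, the same bound holds at the point in block $q+1$, where $\chi=1$. Hence, by (\ref{orders}),
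\[
(a^T\tilde\beta)^2-(a^T\beta_+)^2=O(\delta\rho^{q-1})=o(\delta^2).
\]
Thus $|a^T\tilde\beta|=\frac12(1+\eta+o(1))\delta$ uniformly on $\Omega'$. For large $n$, the value $a^T\tilde\beta$ is more than $\delta$ away from one of $a^T\beta_\pm$. So $\mathcal P_n(a^T\tilde\beta)\ge\omega(\Omega')/2$. Let $\eta\to0$ and then $\eta_0\to0$. \qed

\end{document}
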